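# Balloon Popping in Reverse: Payment Benchmarks for Mobile Crowd Sensing Auctions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jin et al. compare their differentially private crowd sensing auction with the optimal single-price payment. They justify this benchmark by the balloon popping theorem: an ascending auction that knows the multiset of bidders' values, but not their owners, earns at most a constant times the best single-price revenue. That theorem concerns selling. We ask what it becomes for a platform that must buy enough labels with certainty, using a descending auction that knows the multiset of costs. For hiring $k$ workers of identical skill, we give an explicit formula for the optimal expected payment, correct up to a universal constant on every multiset. The single-price payment can exceed this optimum by a factor approaching $k$. Even the envy-free payment, which allows lotteries, can exceed it by an unbounded factor, whose worst case is $(\frac12+o(1))\ln k$. For arbitrary tasks and $T$ public worker types of at most $n$ workers each, with a known cost multiset per type, the latter factor is at most $2T(1+\ln n)$. This is tight up to a factor $4+o(1)$ for fixed $T$.**

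***Keywords*—descending auction; payment benchmark; balloon popping; mobile crowd sensing**

## I. Introduction

A mobile crowd sensing (MCS) platform hires workers until every sensing task has enough reliable labels. A guarantee on its total payment is only as meaningful as the benchmark behind it. Jin et al. [1] use the optimal single-price payment. In their Section IV they argue that little is lost by this choice, because price differentiation gains only a constant factor, and they cite the balloon popping theorem of Immorlica et al. [2].

However, that theorem is about a seller, who may turn away any number of customers. The platform of [1] is a buyer who must meet an error bound constraint. Suppose it needs $k$ workers, of whom $k-1$ are available at no cost, while many others cost 1. A single price costs $k$. Instead, the platform can offer price 0 to one worker after another until only $k$ remain. Most of the free workers will have accepted by then, and the payment is close to 1.

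This example suggests a repair. Allow the benchmark to fill the last positions by a lottery, as the envy-free benchmark of Hartline and Yan [4] does. We show that the repair is not enough. Each scale of costs gives the platform a separate chance of finding an expensive worker among a few untested ones, and a descending auction can exploit whichever scale turns out to be lucky.

We work in the model of [2], reversed. Bundles and skills are public, and the platform knows the multiset of costs within each type of worker but not who holds which cost. This paper makes the following contributions.

- **A reverse balloon popping theorem.** For one worker type, we determine the optimal expected payment of a descending auction on every cost multiset, up to a universal constant. One simple auction, with two settings, attains it (Theorem 2).
- **Sharp gaps.** For hiring $k$ workers of one type, the supremum ratio of the single-price payment to this optimum is exactly $k$ (Theorem 4). For the envy-free payment it is $(\frac12+o(1))\ln k$ (Theorems 3 and 5).
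- **Arbitrary tasks.** For $T$ types of at most $n$ workers each, the optimum lies between $1/(2T(1+\ln n))$ and 2 times the envy-free payment (Theorem 1). For fixed $T$, the lower bound is tight up to a factor $4+o(1)$ (Theorem 5).

As in [2], the auctions serve as a yardstick. We do not claim that they are differentially private.

## II. Related Work

Immorlica et al. [2] introduced balloon popping and proved the constant-factor bound for selling. Jung and Chwa [3] narrowed the best constant to the interval $[1.659,2]$. To our knowledge, the version with a buyer and a hard demand has not been studied.

Our second benchmark is the procurement analogue of the envy-free optimum [4], which rests on the ironing of Myerson [5] and Bulow and Roberts [6]. We also use Myerson's virtual costs in the proof of Theorem 3. Lemma 1 is an adaptive form of the classical independence of relative ranks in a random permutation [7]. It plays the role that the reduction to an offline problem plays in [2].

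Another line of work studies clock auctions, whose incentive properties were established by Milgrom and Segal [8]. It covers welfare under priors [9], budget feasibility [10], submodular procurement [11], and equilibrium costs with best and final offers [12]. These papers do not consider the minimum payment under a known multiset. Some restriction on the auction format is needed for that question, since an unrestricted mechanism can deduce each cost from the other reports, in the spirit of [13].

## III. Preliminaries

In this section, we describe the system, the auctions, and the two benchmarks.

### A. System Overview

There are $N$ workers, divided into $T$ types of at most $n$ workers each. Workers of one type have the same public bundle and skill levels. A worker of type $\sigma$ contributes $q_{\sigma,\tau}\ge0$ to task $\tau$, which has demand $Q_\tau>0$. Hiring $k_\sigma$ workers of each type is *feasible* if the error bound constraints of [1] hold:
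$$\sum_\sigma k_\sigma q_{\sigma,\tau}\ge Q_\tau\quad\text{for every task }\tau .$$
We assume that hiring everyone is feasible. When $T=1$, feasibility means hiring at least $k$ workers, for some $k\ge1$.

Each type has a known list of costs $0\le c_1\le c_2\le\cdots$. We omit the type from the notation when discussing one type at a time. The ranks $1,2,\dots$ are assigned to the workers of each type by an independent, uniformly random permutation. The worker of rank $j$ has cost $c_j$.

### B. Auction Model

**Definition 1** (Descending Auction)**.** *Every worker starts active, with a price equal to the largest cost of her type. In each step, the platform chooses an active worker, adaptively and possibly at random, and lowers her price. She quits for good if the new price is below her cost. After finitely many steps, the active workers win and are paid their current prices. The winner set must be feasible with probability 1.*

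A negative price dismisses a worker. Quitting exactly when the price falls below one's cost is a dominant strategy [8], and no winner is paid less than her cost. We write $P$ for the total payment and $R_{\rm DA}$ for the infimum of $\mathbb E[P]$ over descending auctions. By conditioning on the platform's coins, it suffices to prove lower bounds for deterministic auctions.

### C. Benchmarks

The benchmark $R_{\rm OPT}$ of [1] is the least value of $p|\mathcal S|$, where $\mathcal S$ is a feasible set whose members all have cost at most $p$.

**Definition 2** (Envy-Free Payment)**.** *For each type, let $V$ be the greatest convex function with $V(0)\le0$ and $V(j)\le jc_j$ for every rank $j$. The envy-free payment is*
$$R_{\rm EF}=\min_{(k_\sigma)\ \rm feasible}\ \sum_\sigma V_\sigma(k_\sigma).$$

The function $V$ is nondecreasing and piecewise linear, with $V(0)=0$. Hence $R_{\rm EF}\le R_{\rm OPT}$, and $R_{\rm EF}=V(k)$ when $T=1$. If $a<k<b$ and $a,b$ are consecutive vertices of its graph, then
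$$V(k)=ac_a+(k-a)c_b+\frac{k-a}{b-a}\,a(c_b-c_a),\tag{1}$$
where $c_0=0$. This is the cost of hiring the $a$ cheapest workers and filling the other positions by a lottery at price $c_b$, with the sure winners paid enough not to envy the lottery.

## IV. Mathematical Formulation

In this section, we replace the random permutation by independent variables. For each type, let $F(z)$ be the number of winners paid at least $z$. The payment to that type is $\int_0^\infty F(z)\,dz$.

**Lemma 1.** *Fix a deterministic descending auction. There are independent random variables $X_j$, one for each type and rank $j$, with $X_j$ uniform on $\{1,\dots,j\}$, such that the following holds. For each type and rank $j$, there is an integer $M_j\in\{0,\dots,j\}$ depending only on the variables other than $X_j$. Rank $j$ wins if and only if $X_j\le M_j$, and in that case $M_j\le F(c_j)$.*

*Proof:* For each type, let *test $j$* ask a worker whether her rank is $j$. When her price is lowered to $z$, give her the tests with $c_j>z$ that she has not yet taken, in decreasing order of $j$, until one is positive. She quits exactly when a test is positive. After the auction ends, continue testing the winners, in a fixed order, until each has had a positive test.

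A worker takes test $j$ if and only if her rank is at most $j$. Thus test $j$ is given exactly $j$ times and is positive once. Define $X_j$ so that the positive answer is the $(j+1-X_j)$-th.

The vector of all the $X_j$ determines every answer in turn, so it determines the assignment of ranks. The map from assignments to vectors is therefore injective. A type with $m$ workers has $m!$ assignments and $m!$ possible vectors, so the map is a bijection. This gives the stated distribution.

Now fix the variables other than $X_j$. Consider the run with $X_j=1$, and let $j-M_j$ be the number of times test $j$ is given before the auction ends. If $X_j\le M_j$, the auction follows this run to its end, and rank $j$ wins. If $X_j>M_j$, it follows this run until test $j$ is positive, and rank $j$ quits.

When rank $j$ wins, $M_j$ workers of rank at most $j$ have not taken test $j$ by the end of the auction. All of them are active at prices of at least $c_j$. Hence $M_j\le F(c_j)$. ■

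In particular, every winner satisfies
$$c_jX_j\le c_jM_j\le P.\tag{2}$$
Retaining rank $j$ thus behaves like buying from a seller with the independent private cost $c_jX_j$.

## V. Mechanism Design

Algorithm 1 takes two prices $0\le p<\bar p$ and a total quota $k$. Workers with cost at most $p$ are *cheap*, and those with cost in $(p,\bar p]$ are *candidates*. Let their numbers be $a$ and $s$, let $u=k-a$, and assume $1\le u\le s$. The algorithm has two settings: the *lottery*, with $g(z)=1$, and the *staircase*, with $g(z)=z$.

**Algorithm 1: Randomized Descending Auction**

**Input:** $p,\bar p,k,g$, and the cost lists.

1. Lower every price above $\bar p$ to $\bar p$.
2. Draw an independent uniform $U_i\in(0,1)$ for every worker $i$.
3. List the pairs $(i,z)$, where $z\in(p,\bar p]$ is a cost value of the type of $i$. Sort them by decreasing $g(z)U_i$, with larger $z$ first among ties.
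4. While more than $k$ workers are active, take the next pair $(i,z)$. If $i$ is active, offer her the largest cost value of her type in $(p,z)$, or $p$ if there is none.
5. Lower each active worker's price to the largest cost, among active workers of her type, that does not exceed that price.

**Output:** the active workers and their prices.

A worker quits at the pair $(i,z)$ exactly when her cost is $z$. The platform therefore knows the multiset of active costs and can execute line 5, during which nobody quits. The winners are all the cheap workers and $u$ candidates.

Call $g(c)U_i$ the *key* of a candidate $i$ with cost $c$. Let $Y$ be the $(u+1)$-th smallest key, or $g(\bar p)$ if $s=u$. Let $a_{\max}$ be the largest number of cheap workers in one type.

**Lemma 2.** *The lottery and the staircase satisfy, respectively,*
$$\mathbb E[P]\le ap+u\bar p+a(\bar p-p)\frac{u+1}{s+1},\tag{3}$$
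$$\mathbb E[P]\le ap+u\bar p+a_{\max}\,u\,\mathbb E[Y].\tag{4}$$

*Proof:* Candidates quit in decreasing order of their keys. Thus $Y$ and the winning candidates do not depend on the variables $U_i$ of cheap workers. The winning candidates receive at most $u\bar p$ in total.

After line 5, a cheap worker $i$ either has price at most $p$, or has price equal to the cost $z$ of a winning candidate of her type. In the second case the pair $(i,z)$ was not processed, so $g(z)U_i\le Y$.

For the lottery, her price is therefore at most $p+(\bar p-p)\mathbf 1\{U_i\le Y\}$. Since $\mathbb E[Y]=(u+1)/(s+1)$, we obtain (3).

For the staircase, condition on the candidates' keys. Each winning candidate of her type, with cost $z$, adds at most $z\Pr[U_i\le Y/z]\le Y$ to her expected price. Summing over cheap workers gives (4). ■

## VI. Analysis

We first treat arbitrary tasks and types in Theorem 1. We then give two sharper results for one type.

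**Theorem 1.** *For every instance with $T$ types of at most $n$ workers each,*
$$\frac{R_{\rm EF}}{2T(1+\ln n)}\le R_{\rm DA}\le2R_{\rm EF}.$$

*Proof:* For the upper bound, fix counts attaining $R_{\rm EF}$ and treat each type separately, with its count $k$ as the quota. If $c_j=c_{j+1}$, the point $(j,jc_j)$ lies on or above the chord joining its two neighbors. Hence each interior vertex $j$ of $V$ has $c_j<c_{j+1}$.

If $k=0$, dismiss everyone. If $k>0$ is a vertex, offer $c_k$ to everyone and pay $V(k)$. Otherwise, let $a<k<b$ be consecutive vertices. If $a=0$, offer $c_b$ and dismiss the surplus workers, paying $kc_b=V(k)$. If $a\ge1$, run the lottery with $p=c_a$ and $\bar p=c_b$. Then $s=b-a$, and (1), (3) and $(u+1)/(s+1)\le2u/s$ bound the expected payment by $2V(k)$.

For the lower bound, assume $R_{\rm EF}>0$ and put $d_j=V(j)-V(j-1)$. These numbers are nonnegative and nondecreasing, so the set $W$ of winning ranks of a type satisfies $V(|W|)\le\sum_{j\in W}d_j$. By (2), the event $P\le y$ implies
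$$R_{\rm EF}\le\sum_{\rm types}\ \sum_j d_j\,\mathbf 1\{c_jX_j\le y\}.$$
Since $V(j)\le jc_j$, the event $c_jX_j\le y$ has probability at most $\min\{1,y/V(j)\}$. It is impossible unless $c_j\le y$, in which case $V(j)\le ny$. Each inner sum therefore has expectation at most
$$\int_0^{ny}\min\{1,y/x\}\,dx=y(1+\ln n).$$
Markov's inequality gives $\Pr[P\le y]\le y/y_0$, where $y_0=R_{\rm EF}/(T(1+\ln n))$. Integrating $\Pr[P>y]$ over $[0,y_0]$ yields $\mathbb E[P]\ge y_0/2$. ■

For the rest of this section, $T=1$ and the platform needs $k$ workers. Definition 3 describes the average price that the platform should expect to pay.

**Definition 3** (Sufficient Price)**.** *For $p>0$, let $u=k-|\{j:c_j\le p\}|$ be the shortfall at $p$. The price $p$ is sufficient if $u\le0$, or if at least one of the following holds:*
$$|\{j:p<c_j\le\bar p\}|\ge\frac{u\bar p}{p}\quad\text{for some }\bar p\in\Big(p,\frac{kp}{u}\Big],\tag{5}$$
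$$\sum_{j:\ p<c_j\le kp/u}\frac{p}{c_j}\ge2u^2.\tag{6}$$
*Let $p^*$ be the infimum of the sufficient prices.*

Condition (5) says that one cost scale has many workers. Condition (6) adds up the contributions of all scales. Lemma 3 shows that no auction has a third way to save money.

**Lemma 3.** *Let $a$ be an integer with $k/2\le a<k$, let $u=k-a$ and $y>0$, and put $J=\{j>a:c_j\le y/u\}$. Suppose that*
$$|\{j\in J:c_j\le z\}|\le\frac{ukz}{y}\ \text{ for all }z\ge0,\qquad\sum_{j\in J}\frac{y}{kc_j}\le2u^2.\tag{7}$$
*Then every descending auction has $\mathbb E[P]\ge y/6400$.*

*Proof:* Put $p=y/k$ and $\gamma=1/400$. By (7), the costs in $J$ are positive. Partition $J$ into the classes
$$J_\ell=\{j\in J:2^\ell p<c_j\le2^{\ell+1}p\},\qquad\ell\in\mathbb Z.$$
For $t\ge1$, let $A_{\ell,t}$ be the event that at least $t$ ranks $j\in J_\ell$ have $X_j\le\gamma tk/(2^\ell u)$. Every $j\in J$ exceeds $k/2$, so independence gives
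$$\Pr[A_{\ell,t}]\le\binom{|J_\ell|}{t}\Big(\frac{2\gamma t}{2^\ell u}\Big)^t\le x_\ell^t,\qquad x_\ell=\frac{2e\gamma|J_\ell|}{2^\ell u}.$$
The first part of (7) gives $x_\ell\le4e\gamma<1/2$. The second gives
$$\sum_\ell x_\ell\le\frac{4e\gamma}{u}\sum_{j\in J}\frac p{c_j}\le8e\gamma u.$$
Hence $Z=\sum_{\ell,t}t\,\mathbf 1\{A_{\ell,t}\}$ has mean at most $4\sum_\ell x_\ell\le u/4$. With probability at least $1/2$, we have $Z\le u/2$. Assume that this holds.

Let $t_\ell$ be the number of winners in $J_\ell$. Call a class with $t_\ell\ge1$ *lucky* if $A_{\ell,t_\ell}$ occurs, and *unlucky* otherwise. Lucky classes contain at most $Z$ winners, whereas at least $u$ winners have rank above $a$. So at least $u/4$ of those winners lie outside $J$, or at least $u/4$ lie in unlucky classes.

In the first case, $P\ge y/4$. In the second case, each unlucky class has a winner with $X_j>\gamma t_\ell k/(2^\ell u)$, and Lemma 1 gives $F(2^\ell p)\ge X_j$. Therefore,
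$$P\ge\sum_\ell2^{\ell-1}p\,F(2^\ell p)\ge\frac{\gamma y}{2u}\sum_{\ell\ \rm unlucky}t_\ell\ge\frac{y}{3200}.$$
Multiplying by the probability $1/2$ completes the proof. ■

**Theorem 2.** *For one worker type, every $k$, and every cost multiset,*
$$\frac{kp^*}{6400}\le R_{\rm DA}\le6kp^*.$$

*Proof:* Let $p$ be sufficient. If $u\le0$, offering $p$ and dismissing the surplus workers costs at most $kp$. If (5) holds, then (3) bounds the expected payment of the lottery by $4kp$.

If (6) holds, run the staircase with $\bar p=kp/u$. Each term of (6) is below 1, so there are more than $u$ candidates. Fix $t\ge2$ and put $x=tp/u$. A candidate of cost $c_j$ has key at most $x$ with probability $\min\{1,x/c_j\}$.

If more than $u$ of these probabilities equal 1, then $Y\le x$ surely. Otherwise, the remaining candidates contribute at least $2u^2-u\ge u^2$ to (6). The number $C$ of keys at most $x$ then has mean at least $tu$, and
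$$\Pr[Y>x]\le e^u\,\mathbb E[e^{-C}]\le e^{u-(1-1/e)tu}\le e^{1-t/2}.$$
Integrating gives $\mathbb E[Y]\le4p/u$, so (4) is at most $6kp$. Taking the infimum over sufficient prices proves the upper bound.

Every $p\in(0,p^*)$ is insufficient. For such a $p$, put $a=k-u$. If $a<k/2$, more than $k/2$ winners cost more than $p$, so $P\ge kp/2$. Otherwise, the failure of (5) and (6) gives (7) with $y=kp$, and Lemma 3 applies. Letting $p\uparrow p^*$ proves the lower bound. ■

Next, we find the leading constant in the comparison with the envy-free payment. The bound does not depend on the number of workers.

**Theorem 3.** *For one worker type,*
$$R_{\rm DA}\ge\frac{2-o(1)}{\ln k}\,R_{\rm EF}$$
*as $k\to\infty$, uniformly over $N$ and the cost multiset.*

*Proof:* We may scale the costs so that $V(k)=1$, since the case $V(k)=0$ is trivial. Write $L=\ln k$ and $v_j=jc_j$. Fix $\eta\in(0,1/4]$ and take $k$ large in terms of $\eta$. Implied constants may depend on $\eta$. It suffices to consider a deterministic auction with $\mathbb E[P]<2/L$.

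*Step 1: costs grow at least linearly.* Let $a=|\{j:c_j\le\eta/k\}|$ and $u=k-a$. Since $kc_k\ge1$, we have $u\ge1$. If $u>k/2$, then $P\ge\eta/2>2/L$, so we may assume $a\ge k/2$.

For $j\ge k$, convexity gives $1=V(k)\le v_a+\frac{u}{j-a}v_j$, and $v_a\le\eta$. Consequently,
$$v_j\ge(1-\eta)\frac{j-a}{u}\quad(j\ge k),\qquad v_j\ge\frac\eta2\quad(j>a).\tag{8}$$
In particular, $v_j\ge\eta(j-a)/(2u)$ for every $j>a$.

Let $G=\{j>a:c_j<1/(4u)\}$. By (8), a rank $j\ge2k$ has $c_j\ge3/(8u)$. Thus every $j\in G$ lies in $(k/2,2k)$ and satisfies $kc_j/2\le v_j\le2kc_j$. With $\kappa=1+2\eta$, it follows that
$$|\{j\in G:c_j\le z\}|\le\frac{4ukz}{\eta},\tag{9}$$
$$\Lambda:=\sum_{j\in G}\frac1{v_j}\le\frac{2u}{\eta}+\frac{u(1+\ln2k)}{1-\eta}\le\kappa uL.\tag{10}$$

*Step 2: the shortfall is bounded.* Suppose $u\ge19200$, and take $y=12800/L$ in Lemma 3. For large $k$ we have $J\subseteq G$, and (9) gives the first part of (7). By (10), the sum in the second part is at most $2y\Lambda\le38400u\le2u^2$. Lemma 3 then gives $\mathbb E[P]\ge2/L$, a contradiction. Hence $u<19200$.

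*Step 3: different winners cause separate payments.* Put $\alpha=2\ln(1/\eta)$ and $\beta=40000\alpha/\eta$, and now let $y=\beta/L$. Define
$$G'=\{j>a:c_j\le y\},\qquad W'=\{j\in G':X_j\le M_j,\ c_jM_j\le y\}.$$
For large $k$, we have $G'\subseteq G$. By (2), $|W'|\ge u$ whenever $P\le y$.

Call $j\in G'$ *light* if $c_jX_j\le y$. This has probability at most $y/v_j$, and all members of $W'$ are light. By independence and (10), the number $\nu$ of light ranks satisfies $\mathbb E[\nu^2]=O(1)$.

Let $B$ be the event that two light ranks $i<j$ have $c_i\ge\eta c_j$. For a given $j$, (9) allows at most $4ukc_j/\eta$ choices of $i$, each with $v_i\ge\eta kc_j/2$. Hence
$$\Pr[B]\le y\Lambda\cdot\frac{8uy}{\eta^2}=o(1).$$
Outside $B$, the intervals $(\eta c_j,c_j]$ for $j\in W'$ are disjoint, and $F\ge M_j$ on the interval of $j$. Thus $P\ge(1-\eta)\sum_{j\in W'}c_jM_j$. On $B$, this sum is at most $y\nu$, and $\mathbb E[y\nu\mathbf 1_B]=o(1/L)$ by the Cauchy–Schwarz inequality. Therefore,
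$$\mathbb E[P]\ge(1-\eta)\,\mathbb E\Big[\sum_{j\in W'}c_jM_j\Big]-o(1/L).\tag{11}$$

*Step 4: virtual costs.* Put $\varphi_j=c_j(2X_j-1)$. Conditioning on the variables other than $X_j$ fixes $M_j$, and $\sum_{x=1}^{M_j}(2x-1)=M_j^2$. Hence the expectation on the right of (11) equals $\mathbb E[\sum_{j\in W'}\varphi_j]$.

Let $C(t)=|\{j\in G':\varphi_j\le t/L\}|$. Then
$$L\sum_{j\in W'}\varphi_j\ge\int_0^\alpha\big(|W'|-C(t)\big)_+\,dt .$$
Markov's inequality gives $\Pr[|W'|<u]\le\Pr[P>y]\le2/\beta$. Since $2u\alpha/\beta\le\eta$,
$$L\,\mathbb E\Big[\sum_{j\in W'}\varphi_j\Big]\ge\int_0^\alpha\mathbb E\big[(u-C(t))_+\big]\,dt-\eta.\tag{12}$$

For $t\le\alpha$, the variable $C(t)$ is a sum of independent indicators. The indicator of $j$ has mean at most
$$\frac{t}{2Lv_j}+\frac1{2j},$$
which is uniformly $o(1)$ by (8). Moreover, $\sum_{j\in G'}1/(2j)\le|G'|/k=o(1)$ by (9). Thus (10) gives $\mathbb E[C(t)]\le\kappa ut/2+o(1)$.

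If $u=1$, the integrand in (12) is $\Pr[C(t)=0]\ge e^{-\kappa t/2}-o(1)$. The integral is then at least $2(1-\eta)/\kappa-o(1)$.

If $u\ge2$, Jensen's inequality bounds the integrand below by $u(1-\kappa t/2)_+-o(1)$. Since $\alpha\ge2$, the integral is at least $u/\kappa-o(1)\ge2/\kappa-o(1)$.

In both cases, (11) and (12) give
$$L\,\mathbb E[P]\ge(1-\eta)\Big(\frac{2(1-\eta)}{1+2\eta}-\eta\Big)-o(1).$$
Letting $k\to\infty$ and then $\eta\to0$ proves the theorem. ■

## VII. Performance Evaluation

In this section, we evaluate Algorithm 1 analytically on two families of instances. Both use zero costs for simplicity. Adding a small constant to every cost changes all three benchmarks by arbitrarily little, so the conclusions also hold for positive costs. They do require a large ratio between the highest and lowest costs.

### A. Comparison with the Single-Price Payment

**Theorem 4.** *For one worker type and each $k$, the supremum of $R_{\rm OPT}/R_{\rm DA}$ over instances with $c_k>0$ is $k$.*

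*Proof:* We have $R_{\rm OPT}=kc_k$. Some winner costs at least $c_k$, so $R_{\rm DA}\ge c_k$.

For the converse, take $k-1$ workers of cost 0 and $s$ workers of cost 1. Then $R_{\rm OPT}=k$. By (3), the lottery with $p=0$ and $\bar p=1$ pays at most $1+2(k-1)/(s+1)$ in expectation. This tends to 1 as $s\to\infty$. ■

### B. Comparison with the Envy-Free Payment

For an integer $h$, put $s=\lfloor h/\ln^2h\rfloor$. Each of $T$ types has $h-1+s$ workers, with costs
$$c_j=\frac{(j-h+1)_+}{j}.$$
Each type has its own task, which needs $h-1$ workers of that type. One further task belongs to every bundle and needs $T(h-1)+1$ workers in total. All nonzero contributions $q_{\sigma,\tau}$ are equal.

**Theorem 5.** *For fixed $T$ and $h\to\infty$, these instances have $R_{\rm EF}=1$ and*
$$R_{\rm DA}\le\frac{2+o(1)}{T\ln h}.$$

*Proof:* The sequence $jc_j=(j-h+1)_+$ is convex, so it equals $V(j)$. Feasibility forces some type to supply at least $h$ workers, and one such type is enough. Hence $R_{\rm EF}=1$.

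Run the staircase with $p=0$, quota $T(h-1)+1$, and $\bar p$ equal to the largest cost. All zero-cost workers win, so the output is feasible. Here $u=1$, $a_{\max}=h-1$, and $\bar p\le1/\ln^2h$. By (4),
$$\mathbb E[P]\le\frac1{\ln^2h}+\mathbb E[hY].$$
The $i$-th cheapest candidate of a type costs at most $i/h$. Thus $hY$ is at most the second smallest of independent variables $iU_{\sigma,i}$, where $\sigma\le T$, $i\le s$, and each $U_{\sigma,i}$ is uniform on $(0,1)$.

Let $H=T\sum_{i\le s}1/i=(1+o(1))T\ln h$. For $x\le1/2$, the events $iU_{\sigma,i}\le x$ have probabilities at most $x$ that sum to $xH$. Bounding the probability that at most one occurs gives
$$\Pr[hY>x]\le e^{-xH}\Big(1+\frac{xH}{1-x}\Big)\le e^{-xH}(1+xH+2x^2H).$$
For $1/2\le x\le2$, this probability is at most $(1+H)e^{-H/2}$. For $x\ge2$, it is zero. Therefore,
$$\mathbb E[hY]\le\frac2H+\frac4{H^2}+2(1+H)e^{-H/2}=\frac{2+o(1)}{T\ln h}.$$
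Since $T$ is fixed, the term $1/\ln^2h$ is of lower order. ■

For $T=1$, these instances have $k=h$. Theorems 3 and 5 then show that the supremum of $R_{\rm EF}/R_{\rm DA}$ is $(\frac12+o(1))\ln k$. For general fixed $T$, each type has $n=(1+o(1))h$ workers, so the lower bound of Theorem 1 is tight up to a factor $4+o(1)$.

## VIII. Conclusion

The balloon popping theorem does not carry over to a platform that must meet an error bound constraint. For $k$ identical workers, a descending auction that knows the cost multiset can beat the single-price payment by a factor approaching $k$. It can beat the envy-free payment by a factor $(\frac12+o(1))\ln k$, and by no more. The quantity $kp^*$ takes the place of the single-price benchmark, up to a universal constant. For several worker types, we determined the worst-case order of the gap when $T$ is fixed. A formula for every multi-type instance remains open.

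## References

[1] H. Jin, L. Su, B. Ding, K. Nahrstedt, and N. Borisov, "Enabling privacy-preserving incentives for mobile crowd sensing systems," in *ICDCS*, 2016.

[2] N. Immorlica, A. R. Karlin, M. Mahdian, and K. Talwar, "Balloon popping with applications to ascending auctions," in *FOCS*, 2007.

[3] H. Jung and K.-Y. Chwa, "The balloon popping problem revisited: Lower and upper bounds," in *SAGT*, 2009.

[4] J. Hartline and Q. Yan, "Envy, truth, and profit," in *EC*, 2011.

[5] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, 1981.

[6] J. Bulow and J. Roberts, "The simple economics of optimal auctions," *Journal of Political Economy*, 1989.

[7] A. Rényi, "Théorie des éléments saillants d'une suite d'observations," in *Colloquium on Combinatorial Methods in Probability Theory*, 1962.

[8] P. Milgrom and I. Segal, "Clock auctions and radio spectrum reallocation," *Journal of Political Economy*, 2020.

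[9] M. Feldman, V. Gkatzelis, N. Gravin, and D. Schoepflin, "Bayesian and randomized clock auctions," arXiv:2202.09291, 2022.

[10] E. Balkanski, P. Garimidi, V. Gkatzelis, D. Schoepflin, and X. Tan, "Deterministic budget-feasible clock auctions," arXiv:2107.09239, 2021.

[11] Y. Deng, A. Karbasi, V. Mirrokni, R. Paes Leme, G. Velegkas, and S. Zuo, "Procurement auctions via approximately optimal submodular optimization," arXiv:2411.13513, 2024.

[12] V. Gkatzelis, R. P. McAfee, and R. Paes Leme, "Procurement auctions with best and final offers," arXiv:2503.10910, 2025.

[13] J. Crémer and R. P. McLean, "Full extraction of the surplus in Bayesian and dominant strategy auctions," *Econometrica*, 1988.
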